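# Augmented Lagrangian Methods for Convolutional Dictionary Learning: Sharp Threshold and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convolutional dictionary learning (CDL) is commonly solved by augmented Lagrangian (AL) methods that alternate one ADMM step on the sparse codes with one on the filters. Chun and Fessler observed that these single-loop methods have no convergence guarantee, even a local one, and that their penalties must be tuned to each dataset. They proposed the block proximal gradient method using a majorizer (BPG-M) instead. This paper determines when the single-loop AL method converges, for CDL with a boundary or sampling operator and for general bi-affine least-squares problems with convex regularizers. Existing theory for nonconvex ADMM requires penalties above the Lipschitz constant. We show that the true threshold is of the order of the geometric mean of the Lipschitz constant and the negative curvature caused by the residual. A matching example shows that our constant is asymptotically exact for small penalties. We give explicit penalties for which the whole sequence converges. If the residual has relative size $\kappa$, the method then reduces a proximal stationarity gap at the rate $O(1/(\sqrt\kappa\,T))$. BPG-M cannot improve on $1/(\kappa T)$ in the worst case, even with exact majorizers, momentum, and restarting.

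## I. Introduction

Convolutional dictionary learning represents each training image as a sum of small filters convolved with sparse codes. Its standard solvers are AL methods, in particular the alternating direction method of multipliers (ADMM) [2]–[6]. They solve each least-squares subproblem in the Fourier domain, and they handle image boundaries by one more variable split [3], [5], [7], [8]. The efficient versions use a single loop, in which one iteration for the codes is followed by one for the filters.

Chun and Fessler [1] raised two objections to these methods. First, no theorem excluded divergence. Second, the penalty parameters need data-dependent tuning, and the boundary operator increases their number. Building on [9], they developed BPG-M, which has a convergence guarantee and needs no such tuning. They left open when the AL method converges, how its parameters should depend on the data, and whether either method is provably faster.

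The general theory of nonconvex ADMM [10]–[15] does not answer these questions. It requires a penalty above the Lipschitz constant of the smooth term, and usually also that a smooth block be updated last. In CDL the regularized variables are updated after the least-squares step. More importantly, a penalty above the Lipschitz constant is itself a majorizer, so it restricts the AL method to steps of the size that BPG-M already takes. For nonconvex regularizers this restriction is tight [13].

This paper shows that much smaller penalties suffice for CDL. Let $M_1,M_2$ be scalar majorizers of the two block Hessians, and let $\kappa$ measure the negative curvature caused by the residual, relative to $\sqrt{M_1M_2}$. Write the block penalties as $\tau M_1,\tau M_2$, and let $\beta$ be the penalty of the boundary split. The existing theory concerns $\tau,\beta\gtrsim1$. Our results are the following.

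1. **Threshold.** The boundary of guaranteed local convergence is asymptotically $2\kappa/\tau^2+\kappa/(2\beta\tau)=1$. On one side, every local minimizer that is an isolated critical point attracts the iteration. On the other side, the iteration can fail from almost every state (Theorems 3.3 and 4.1).
2. **Global convergence.** Under explicit inequalities on the penalties, the iterates stay bounded and the whole sequence converges to a critical point (Theorem 3.4).
3. **Acceleration.** The choice $\tau=\beta\asymp\sqrt\kappa$ improves on the worst-case rate of BPG-M by the factor $\kappa^{-1/2}$ (Corollary 3.5 and Proposition 4.2).

To our knowledge, these are the first guarantees for the single-loop AL method in CDL, and the first for ADMM on a general class of nonconvex bilinear problems with penalties below the Lipschitz constants.

Several ingredients have precedents. He and Yuan [16] proved that successive differences decrease in convex ADMM. Hong, Hajinezhad, and Zhao [17] added an energy of this kind to the AL to treat nonconvex problems with large penalties. A geometric-mean step size appears in Bayram and Selesnick [18], for a weakly convex regularizer and a convex total objective. For convex problems, Lin, Ma, and Zhang [19] proved that three-block ADMM with a least-squares block converges for every penalty, and Nien and Fessler [20] used small AL penalties as a form of momentum. Nested-loop accelerated methods already gain a factor of the type $\kappa^{-1/2}$ on nonconvex problems [21], [22]. Here the AL iteration gains it with no inner loop or extrapolation. The main new step is Lemma S.2, which shows that the error due to alternating between the two blocks telescopes exactly, apart from a term proportional to the residual.

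Section II states the model and the algorithm. Section III gives the convergence analysis. Section IV treats sharpness and compares the method with BPG-M. Proofs are in the supplementary material, whose numbers carry the prefix "S".

## II. CDL Model and the Single-Loop AL Method

We consider the real-valued CDL model of [1], [3]:

$$
\min_{z,d}\ \sum_{l=1}^L\frac12\Big\|y_l-P_B\sum_{k=1}^K d_k\circledast z_{l,k}\Big\|^2+\alpha\|z\|_1\quad\text{s.t.}\quad\|d_k\|\le1,\ \ k=1,\dots,K. \tag{1}
$$

Here $\circledast$ is circular convolution on $\tilde N$ pixels, and each $d_k\in\mathbb R^{\tilde N}$ is constrained to a given support of $D$ pixels. The matrix $P_B$ truncates the boundary or selects observed samples.

Model (1) is a case of

$$
\min_{w=(z,d)}\ F(w):=\ell(\mathcal B(z,d))+r_1(z)+r_2(d),\qquad \ell(v):=\tfrac12\|y-Pv\|^2. \tag{2}
$$

In (1), $\mathcal B$ is convolutional synthesis, $r_1=\alpha\|\cdot\|_1$, and $r_2$ is the indicator of the support and norm constraints. Problem (2) also includes the contrast-enhanced model CDL-ACE [1, §VI], blind deconvolution, and regularized matrix factorization with missing entries. We write $r(w)=r_1(z)+r_2(d)$ and $W=P^TP$.

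For each block $b\in\{1,2\}$, introduce an unconstrained copy $x^b$ of $w^b$. Introduce also a copy $v$ of the synthesized images. The AL is

$$
\begin{aligned}
\mathcal L={}&\ell(v)+\langle\lambda,\mathcal B(x)-v\rangle+\frac\beta2\|\mathcal B(x)-v\|^2\\
&+\sum_{b=1}^2\Big[r_b(w^b)+\rho_b\langle p^b,x^b-w^b\rangle+\frac{\rho_b}2\|x^b-w^b\|^2\Big].
\end{aligned}\tag{3}
$$

Odd steps update the codes ($b=1$), and even steps update the filters ($b=2$). Let $\mathcal B_t(x)$ denote $\mathcal B$ with $x$ in the block updated at step $t$ and $x_{t-1}$ in the other block.

**Algorithm 1** (Single-loop AL method). For $t=1,2,\dots$,

$$
\begin{aligned}
x_t&=\arg\min_x\ \tfrac\beta2\|\mathcal B_t(x)-v_{t-1}+\lambda_{t-1}/\beta\|^2+\tfrac{\rho_b}2\|x-w_{t-2}+p_{t-2}\|^2,\\
w_t&=\operatorname{prox}_{r_b/\rho_b}(x_t+p_{t-2}),\qquad p_t=p_{t-2}+x_t-w_t,\\
u_t&=\mathcal B_t(x_t),\qquad v_t=(W+\beta I)^{-1}(P^Ty+\lambda_{t-1}+\beta u_t),\\
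\lambda_t&=\lambda_{t-1}+\beta(u_t-v_t).
\end{aligned}
$$

The *state* is $S_t=(x_t,w_t,p_t,w_{t-1},p_{t-1},v_t,\lambda_t)$. The current estimate $w^{(t)}$ is the pair formed by $w_t$ and $w_{t-1}$.

Each step is one iteration of the boundary-handling ADMM of [3], [5] for one block, with a single copy of $(v,\lambda)$ serving both blocks. If $P=I$ and $\beta=1$, then $v_t-\lambda_t=y$, and the method reduces to the merged scheme of [2] with fixed penalties. Section IV-C discusses the variant that passes $w_{t-1}$ to the other block in place of $x_{t-1}$.

## III. Convergent AL Method with Small Penalties

### A. AL Method – Setup

Let $J_b(w)$ be the partial derivative of $\mathcal B$ in block $b$. We use the following assumptions.

- *Assumption 1)* $\mathcal B$ is affine in each block, and its bilinear part $\mathcal B''$ satisfies $\|\mathcal B''(z,d)\|\le\gamma\|z\|\|d\|$. The functions $r_b\ge0$ are closed, proper, and convex. Also, $\|P\|\le1$ and $0<\beta\le1$.
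- *Assumption 2)* $F$ is semialgebraic and continuous on its closed domain. For a given level $\bar F>0$, the set $\{F\le\bar F\}$ is bounded, and $\|J_b(w)\|^2\le M_b$ on this set.

Assumption 1 is in force throughout. Assumption 2 is needed only for the global results. For CDL, Parseval's relation and the Cauchy–Schwarz inequality give both assumptions with

$$
\gamma=\sqrt{\tilde N},\qquad M_1=KD,\qquad M_2=(\bar F/\alpha)^2. \tag{4}
$$

Indeed, at each frequency, feasible filters satisfy $\sum_k|\hat d_k|^2\le KD$, and the codes satisfy $\sum_{l,k}|\hat z_{l,k}|^2\le\|z\|_1^2$.

The negative curvature caused by a residual $\xi$ is measured by

$$
\mathcal N(\xi):=\max_{\|z\|=\|d\|=1}\langle\xi,\mathcal B''(z,d)\rangle\le\gamma\|\xi\|.
$$

In CDL, $\mathcal N(\xi)^2$ is at most the peak of the residual power spectrum $\sum_l|\hat\xi_l|^2$.

A point $w^*$ is *critical* if $0\in\partial F(w^*)$. For (2), these are exactly the Nash points of [1]. Each critical point determines a fixed state $S^*$ of Algorithm 1:

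$$
x=w=w^*,\quad v=\mathcal B(w^*),\quad\lambda=\lambda^*:=\nabla\ell(\mathcal B(w^*)),\quad\rho_bp^b=-J_b(w^*)^T\lambda^*.
$$

We measure rates by the gap between $F$ and its Moreau envelope.

**Definition 3.1** (Proximal gap). For positive weights $\sigma=(\sigma_1,\sigma_2)$, let

$$
\Theta_\sigma(z,d):=F(z,d)-\inf_{z',d'}\big\{F(z',d')+\sigma_1\|z'-z\|^2+\sigma_2\|d'-d\|^2\big\}.
$$

This gap is nonnegative and can vanish only at critical points. It accounts for simultaneous changes of both blocks.

### B. AL Method – Convergence Analysis

Multiplying the variables of block $b$ by $\sqrt{\rho_b}$ reduces the analysis to $\rho_1=\rho_2=1$. This divides $\|J_b\|^2$ by $\rho_b$, and it divides $\gamma$ and $\mathcal N$ by $\sqrt{\rho_1\rho_2}$. We use this normalization in Proposition 3.2, in the definitions before it, and in Sections S.I–S.V.

Let $J_t$ be the linear part of $\mathcal B_t$. Define

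$$
\begin{gathered}
a_t=x_t-x_{t-2},\qquad\omega_t=w_t-w_{t-2},\qquad m_t=x_t-w_t,\\
\delta_t=v_t-v_{t-1},\qquad\delta_t^\pm=\delta_t\pm\delta_{t-1},\qquad\eta_t=W\delta_t,\\
\xi_t=\lambda_t+\beta\delta_t,\qquad\bar u_t=u_t-J_tm_t-J_{t-1}m_{t-1}.
\end{gathered}
$$

Sums over $j$ always run over $j\in\{t-1,t\}$. The energies of these increments are

$$
\begin{aligned}
G_t&=\|\delta_t\|_W^2+\|\delta_t^-\|_W^2+\beta\|\delta_t\|^2+\beta\|\delta_{t-1}\|^2+\tfrac2\beta\|\eta_t\|^2,\\
H_t&=G_t+\textstyle\sum_j\big(\|\omega_j\|^2+\|m_j\|^2\big),\\
\mathcal D_t&=\tfrac12\|a_t\|^2+\|\omega_t\|^2+\|m_t\|^2+\beta\|\delta_t\|^2+\tfrac1\beta\|\eta_t\|^2.
\end{aligned}
$$

Let $\mathcal L_t$ be the value of (3) after step $t$. With small penalties, $\mathcal L_t$ need not decrease. We use instead

$$
V_t=\mathcal L_t+cH_t-\frac{\|\eta_t\|^2}{2\beta}+\frac{\|a_t\|^2}2+\sum_j\Big[\big(\tfrac12-\theta\big)\|\omega_j\|^2-(1+\theta)\|m_j\|^2\Big]. \tag{5}
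$$

A *natural start* at $w^{(0)}$ takes $x=w=w^{(0)}$, $v_0=\mathcal B(w^{(0)})$, $\lambda_0=\nabla\ell(v_0)$, and multipliers with $\rho_bp^b\in\partial r_b(w^b)$. It determines the subgradient $\nu\in\partial F(w^{(0)})$ with blocks $\nu_b=J_b(w^{(0)})^T\lambda_0+\rho_bp^b$.

**Proposition 3.2** (Descent and lower bound). *Let $0<\theta<1/4$ and $\Lambda,\mu>0$. Put $c_0=(1+\beta)\Lambda+1/(4\beta)$, and suppose that*

$$
c\ge(1+3\theta)c_0+4/\theta,\qquad2c\mu\le1-4\theta. \tag{6}
$$

*Let $t\ge3$, or let $t\ge1$ after a natural start. If $\|J_t\|^2,\|J_{t-1}\|^2\le\Lambda$ and $\mathcal N(\xi_{t-2})\le\mu$, then*

$$
V_{t-1}-V_t\ge\theta\mathcal D_t, \tag{7}
$$

$$
V_t\ge\ell(\bar u_t)+r(w^{(t)})+\theta cH_t+\tfrac12\|a_t\|^2. \tag{8}
$$

*If also $\mathcal N(\nabla\ell(\mathcal B(w^{(t)})))\le1$, then*

$$
V_t\ge F(w^{(t)})+H_t+\tfrac14\|a_t\|^2. \tag{9}
$$

*Proof.* See Section S.II.

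Condition (6) restricts the product $\mu\Lambda$. It allows $\Lambda$, the ratio of the Lipschitz constant to the penalty, to be arbitrarily large.

**Theorem 3.3** (Local convergence). *Let $w^*$ be a local minimizer of $F$ that is an isolated critical point. Put*

$$
\Lambda^*=\max_b\frac{\|J_b(w^*)\|^2}{\rho_b},\qquad\mu^*=\frac{\mathcal N(\lambda^*)}{\sqrt{\rho_1\rho_2}}.
$$

*If*

$$
\mu^*\Big(2(1+\beta)\Lambda^*+\frac1{2\beta}\Big)<1-15\sqrt{\mu^*}, \tag{10}
$$

*then Algorithm 1 converges to $S^*$ from every state in a neighborhood of $S^*$.*

*Proof.* See Section S.III.

The next theorem assumes neither bounded iterates nor isolated critical points.

**Theorem 3.4** (Global convergence and rate). *Under Assumptions 1–2, run Algorithm 1 from a natural start. Put $\Lambda_0=\max_bM_b/\rho_b$ and $c=64\Lambda_0+40/\beta$. Suppose that, for some $\mu>0$,*

$$
F(w^{(0)})+(c+1)\sum_b\frac{\|\nu_b\|^2}{\rho_b}\le\bar F,\qquad3\gamma\sqrt{\frac{\bar F}{\rho_1\rho_2}}\le\mu\le\frac1{4c}. \tag{11}
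$$

*Then $F(w^{(t)})\le\bar F$ for all $t$, and the whole sequence $w^{(t)}$ converges to a critical point of $F$. Moreover, with an absolute constant $C$,*

$$
\sum_{t\ge2}\Theta_{\mu\rho}(w^{(t)})\le\frac{C(1+\beta\Lambda_0)\bar F}{\mu}. \tag{12}
$$

*Proof.* See Section S.IV.

For any CDL dataset, any natural start, and any $\beta\in(0,1]$, condition (11) holds with $\bar F=F(w^{(0)})+1$ once $\rho_1,\rho_2$ are large enough. When the residual is small, it also holds for penalties far below the majorizers.

### C. Acceleration

**Corollary 3.5.** *Under Assumptions 1–2, let $\kappa=3\gamma\sqrt{\bar F/(M_1M_2)}$. Suppose that $0<\kappa\le1/441$, and that the natural start satisfies*

$$
F(w^{(0)})+\frac1{4\kappa}\sum_b\frac{\|\nu_b\|^2}{M_b}\le\bar F.
$$

*Choose*

$$
\beta=21\sqrt\kappa,\qquad\rho_1=\beta M_1,\qquad\rho_2=\beta M_2. \tag{13}
$$

*Then $w^{(t)}$ converges to a critical point, and*

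$$
\min_{2\le t\le T+1}\Theta_{\kappa M}(w^{(t)})\le\frac{C\bar F}{\sqrt\kappa\,T}.
$$

*Proof.* Here $\Lambda_0=1/\beta$ and $c=104/\beta$. Take $\mu=\kappa/\beta$. Then $4c\mu=416/441<1$ and $(c+1)/\beta\le105/(441\kappa)\le1/(4\kappa)$, so (11) holds. Finally, $\mu\rho_b=\kappa M_b$ and $1/\mu=21/\sqrt\kappa$. ∎

**Summary 3.6.** For CDL, (4) gives $\kappa=3\alpha\sqrt{\tilde N/(KD\bar F)}$, and (13) then fixes every AL parameter.

The hypotheses can be met on every nonzero dataset when $\alpha$ is small. Start with a unit impulse as the first filter, $z_{l,1}=P_B^Ty_l$, and all other codes zero. Take $\nu=(\alpha\operatorname{sign}z,0)$ and $\bar F=2\alpha\|y\|_1$. Then $\kappa$ has order $\alpha^{1/2}$, and the subgradient term has order $\alpha^{3/2}$.

Under (13), every linear system in the $x$-steps has condition number below $4$, by the bound on $J_t$ in Section S.IV.

## IV. Results and Discussion

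### A. Sharpness of the Threshold

**Theorem 4.1** (Failure beyond the threshold). *Let $0<\beta\le1$, $0<\mu\le1$, and $\Lambda\ge\mu$ satisfy*

$$
\mu\Big(2\Lambda+\frac1{2\beta}\Big)>1+2\mu. \tag{14}
$$

*There is a problem (2) with the following properties for $\rho_1=\rho_2=1$.*

1. *Its only critical point is its global minimizer, where $\Lambda^*=\Lambda$ and $\mu^*=\mu$.*
2. *After four steps, Algorithm 1 lies in an invariant seven-dimensional affine space of states. The states in this space from which it converges to $S^*$ have Lebesgue measure zero.*

*Proof.* See Section S.V.

As $\mu\to0$, conditions (10) and (14) meet within the factor $1+\beta\le2$. If also $\beta\to0$, as in (13), they meet exactly.

The example is bi-affine but is not convolutional. Instability also occurs in CDL itself. Take one pixel, one filter, $y=\alpha+1$, and $\beta=1$. Near the state of the global minimizer $z=d=1$, the auxiliary filter stays at $1$. Linearizing Algorithm 1 gives a mode that is multiplied by $1/q$ every two steps whenever

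$$
\big(1+\rho_1(1-q)\big)\Big(1+\frac{\rho_2}{1-q}\Big)=(\alpha-1)^2q.
$$

If $(\alpha-1)^2>(2+\rho_1)(1+2\rho_2)$, this equation has a root in $(0,1/2)$. Thus no fixed pair of penalties makes the merged scheme locally stable on all CDL problems.

### B. AL Method versus BPG-M

**Proposition 4.2.** *Consider the one-pixel CDL problem $F=\frac12(1-dz)^2+\alpha|z|$ with $|d|\le1$, started at $(z,d)=(2,\frac12)$. Take $\bar F=3\alpha$, so that $M=(1,9)$ and $\kappa=\sqrt{3\alpha}$. For all sufficiently small $\alpha$, the following hold.*

1. *BPG-M with any of the majorizers of [1], any extrapolation, and any restarting rule has $\Theta_{\kappa M}\ge\alpha^2/(72\kappa)$ throughout its first $\lfloor1/(8\alpha)\rfloor$ iterations.*
2. *Algorithm 1 with (13) goes below this value within $O(\alpha^{-3/4})$ steps.*

*Proof.* See Section S.VI.

At $T=\lfloor1/(8\alpha)\rfloor$, the first bound has order $\bar F/(\kappa T)$. Hence no refined analysis of BPG-M can match Corollary 3.5.

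### C. Coupling between the Blocks

A common variant lets each least-squares step use the auxiliary variable $w_{t-1}$ of the other block [4], [6]. This variant does not have the threshold (10).

To see this, take $\beta=\rho_1=\rho_2=1$, $P=I$, and $y=0$. Let the first block be $(s,e)$, constrained by $e=0$. Let the second block be an unconstrained scalar $d$, and put

$$
\mathcal B((s,e),d)=A\,(s+3e+d,\ e-d),\qquad A>0.
$$

This problem is strongly convex and has $\gamma=0$. By Theorem 3.4, Algorithm 1 converges for every $A$.

The variant is a linear iteration. As $A\to\infty$, its first step tends to $(s,e)=(-4d,d)$, and its second tends to $d^+=-s/2=2d$. Its iteration matrix therefore has an eigenvalue tending to $2$. For all large $A$, it diverges exponentially from almost every state.

## V. Conclusion

The single-loop AL method for CDL converges with penalties far below the Lipschitz constants. The required penalty is governed by the geometric mean of the block majorizer and the residual curvature, which makes precise the data dependence noted in [1]. Near this threshold, the split introduced to handle boundaries also accelerates the method beyond BPG-M.

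The results have three limitations. The constants in Theorem 3.4 are conservative, and we report no numerical experiments. The least-squares steps are assumed exact. We prove no convergence theorem for the variant of Section IV-C, or for schemes that keep separate copies of $(v,\lambda)$ for the two blocks.

## Appendix: Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_W^2=\langle v,Wv\rangle$. A hat denotes the unnormalized discrete Fourier transform. We write $\rho=(\rho_1,\rho_2)$ and $M=(M_1,M_2)$. Each argument of $\mathcal B''$ is placed in the slot of the block to which it belongs. The constant $C$ is absolute, while $C'$ may depend on the problem and the penalties. Both may change from line to line.

# Supplementary Material

## S.I. Useful Lemmas and Their Proofs

Recall that $\rho_1=\rho_2=1$. Since $\|P\|\le1$, we have $0\preceq W\preceq I$, $\|Wv\|^2\le\|v\|_W^2$, and $\|\nabla\ell(v)\|^2\le2\ell(v)$.

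The multiplier updates give $\lambda_{t-1}+\beta(u_t-v_{t-1})=\xi_t$ and $p_{t-2}+x_t-w_{t-2}=p_t+\omega_t$. The optimality conditions of Algorithm 1 are therefore

$$
J_t^T\xi_t+p_t+\omega_t=0,\qquad p_t\in\partial r_b(w_t),\qquad\lambda_t=\nabla\ell(v_t). \tag{S.1}
$$

Consequently,

$$
m_t=p_t-p_{t-2},\qquad\eta_t=\lambda_t-\lambda_{t-1}=\beta(u_t-v_t), \tag{S.2}
$$

$$
J_ta_t=u_t-u_{t-1}=\delta_t+\tfrac1\beta W\delta_t^-,\qquad\xi_t-\xi_{t-2}=W\delta_t^++\beta(\delta_t-\delta_{t-2}). \tag{S.3}
$$

From any initial state, all relations used below hold for $t\ge3$. After a natural start they hold for $t\ge1$, with the following conventions at the indices $i=-1,0$. Let $J_i$ be the corresponding partial derivative at $w^{(0)}$, and set

$$
a_i=m_i=\delta_i=0,\qquad\xi_i=\lambda_0,\qquad\omega_i=-J_i^T\lambda_0-p_i,\qquad u_0=v_0.
$$

In that case,

$$
V_0=F(w^{(0)})+\big(c+\tfrac12-\theta\big)\|\nu\|^2. \tag{S.4}
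$$

Define

$$
\begin{aligned}
Q_t&=\|\delta_t^+\|_W^2+\|\delta_t-\delta_{t-2}\|_{W+\beta I}^2,\\
h_t&=(\omega_t-\omega_{t-2})+(m_t-m_{t-2}),\\
\mathcal L_t'&=\mathcal L_t-\|\eta_t\|^2/(2\beta).
\end{aligned}
$$

**Lemma S.1** (Change of the AL).

$$
\begin{aligned}
\mathcal L'_{t-1}-\mathcal L'_t\ge{}&\tfrac12\|a_t\|^2+\tfrac12\|\omega_t\|^2-\|m_t\|^2+\beta\|\delta_t\|^2\\
&+\tfrac1{4\beta}\|W\delta_t^-\|^2-\big(\tfrac1{4\beta}+\tfrac1{10}\big)Q_t.
\end{aligned}
$$

*Proof.* The $x$-step lowers $\mathcal L$ by $\frac12\|a_t\|^2+\frac\beta2\|J_ta_t\|^2$. By strong convexity, the $w$-step lowers it by at least $\frac12\|\omega_t\|^2$. The $v$-step lowers it by $\frac12\|\delta_t\|^2_{W+\beta I}$. By (S.2), the multiplier updates raise it by $\|m_t\|^2+\|\eta_t\|^2/\beta$.

By (S.3) and the parallelogram law,

$$
\begin{aligned}
\tfrac\beta2\|J_ta_t\|^2&=\tfrac\beta2\|\delta_t\|^2+\langle\delta_t,W\delta_t^-\rangle+\tfrac1{2\beta}\|W\delta_t^-\|^2,\\
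\|\eta_t\|^2&=\tfrac14\|W\delta_t^+\|^2+\tfrac14\|W\delta_t^-\|^2+\tfrac12\big(\|\eta_t\|^2-\|\eta_{t-1}\|^2\big).
\end{aligned}
$$

Since $\delta_t^-=2\delta_t-\delta_t^+$, we also have

$$
\tfrac12\|\delta_t\|_W^2+\langle\delta_t,W\delta_t^-\rangle=\tfrac52\|\delta_t\|_W^2-\langle\delta_t,W\delta_t^+\rangle\ge-\tfrac1{10}\|\delta_t^+\|_W^2.
$$

Combine these relations and use $\|W\delta_t^+\|^2\le\|\delta_t^+\|_W^2\le Q_t$. ∎

**Lemma S.2** (Change of the increment energy). *If $\mathcal N(\xi_{t-2})\le\mu$, then*

$$
H_{t-1}-H_t\ge Q_t+\|h_t\|^2-\mu\big(\|a_t\|^2+\|a_{t-1}\|^2\big). \tag{S.5}
$$

*If also $\|J_t\|^2\le\Lambda$, then*

$$
\|m_{t-2}\|\le\sqrt{(1+\beta)\Lambda Q_t}+\mu\|a_{t-1}\|+\|h_t\|. \tag{S.6}
$$

*Proof.* Put $g=J_t^T\xi_t-J_{t-2}^T\xi_{t-2}$. By (S.1)–(S.2),

$$
g=-m_t-(\omega_t-\omega_{t-2}),\qquad a_t=\omega_t+(m_t-m_{t-2}).
$$

Expanding the inner product gives

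$$
\begin{aligned}
&\|\omega_{t-2}\|^2+\|m_{t-2}\|^2-\|\omega_t\|^2-\|m_t\|^2\\
&\qquad=2\langle a_t,g\rangle+2\langle\omega_t,m_t\rangle+\|h_t\|^2.
\end{aligned}\tag{S.7}
$$

Here $\langle\omega_t,m_t\rangle\ge0$, because $\partial r_b$ is monotone.

Since $J_t-J_{t-2}=\mathcal B''(\cdot,a_{t-1})$, we can write

$$
g=J_t^T(\xi_t-\xi_{t-2})+g',\qquad\|g'\|\le\mu\|a_{t-1}\|. \tag{S.8}
$$

By (S.3), the quantity $2\langle J_ta_t,\xi_t-\xi_{t-2}\rangle$ is the sum of four terms:

$$
\begin{aligned}
2\langle\delta_t,W\delta_t^+\rangle&=\|\delta_t^+\|_W^2+\|\delta_t\|_W^2-\|\delta_{t-1}\|_W^2,\\
2\beta\langle\delta_t,\delta_t-\delta_{t-2}\rangle&=\beta\|\delta_t-\delta_{t-2}\|^2+\beta\|\delta_t\|^2-\beta\|\delta_{t-2}\|^2,\\
\tfrac2\beta\langle W\delta_t^-,W\delta_t^+\rangle&=\tfrac2\beta\|\eta_t\|^2-\tfrac2\beta\|\eta_{t-1}\|^2,\\
2\langle W\delta_t^-,\delta_t-\delta_{t-2}\rangle&=\|\delta_t-\delta_{t-2}\|_W^2+\|\delta_t^-\|_W^2-\|\delta_{t-1}^-\|_W^2.
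\end{aligned}
$$

The last line uses $\delta_t-\delta_{t-2}=\delta_t^-+\delta_{t-1}^-$. The four terms add up to exactly $Q_t+G_t-G_{t-1}$. Substituting this and (S.8) into (S.7) proves (S.5).

For (S.6), note that $m_{t-2}=-g-h_t$. By (S.3) and Cauchy–Schwarz, $\|\xi_t-\xi_{t-2}\|^2\le(1+\beta)Q_t$. Now apply (S.8). ∎

**Lemma S.3** (Comparison with the current estimate). *Put $n_t=\mathcal B''(a_t-m_t,m_{t-1})$. If $\|J_t\|^2,\|J_{t-1}\|^2\le\Lambda$, then*

$$
\mathcal B(w^{(t)})=\bar u_t-n_t,\qquad\|\bar u_t-v_t\|^2\le2c_0H_t,\qquad\sum_j\|\lambda_t-\xi_j\|^2\le2\beta G_t.
$$

*Proof.* Replacing $x_t$ by $w_t$ in $u_t$ subtracts $J_tm_t$. Replacing $x_{t-1}$ by $w_{t-1}$ then subtracts $J_{t-1}m_{t-1}+\mathcal B''(w_t-x_{t-2},m_{t-1})$. Since $w_t-x_{t-2}=a_t-m_t$, the first claim follows.

By (S.2) and Cauchy–Schwarz,

$$
\|\bar u_t-v_t\|^2\le\Big(\frac1{2\beta}+2\Lambda\Big)\Big(\frac2\beta\|\eta_t\|^2+\sum_j\|m_j\|^2\Big)\le2c_0H_t.
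$$

The last claim follows from $\lambda_t-\xi_t=-\beta\delta_t$ and $\lambda_t-\xi_{t-1}=\eta_t-\beta\delta_{t-1}$. ∎

## S.II. Proof of Proposition 3.2

*Descent.* Since $\omega_{t-2}=a_t-h_t$, Young's inequality gives

$$
\big(\tfrac12-\theta\big)\|\omega_{t-2}\|^2\ge\big(\tfrac12-\tfrac32\theta\big)\|a_t\|^2-\tfrac1{2\theta}\|h_t\|^2.
$$

Applied to (S.6), with $\theta<1/4$, it gives

$$
(1+\theta)\|m_{t-2}\|^2\le(1+\theta)^2(1+\beta)\Lambda Q_t+\tfrac{25}{8\theta}\big(\mu^2\|a_{t-1}\|^2+\|h_t\|^2\big).
$$

Insert these two bounds, Lemma S.1, and (S.5) into definition (5):

$$
\begin{aligned}
V_{t-1}-V_t\ge{}&\theta\|\omega_t\|^2+\theta\|m_t\|^2+\beta\|\delta_t\|^2+\tfrac1{4\beta}\|W\delta_t^-\|^2\\
&+\big(\tfrac12-\tfrac32\theta-c\mu\big)\|a_t\|^2+\big(\tfrac12-c\mu-\tfrac{25\mu^2}{8\theta}\big)\|a_{t-1}\|^2\\
&+\big(c-\tfrac{29}{8\theta}\big)\|h_t\|^2+\big(c-(1+\theta)^2(1+\beta)\Lambda-\tfrac1{4\beta}-\tfrac1{10}\big)Q_t.
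\end{aligned}
$$

Condition (6) gives $c\mu\le\frac12-2\theta$ and $\mu\le\theta/8$. The last four coefficients are thus at least $\theta/2$, $0$, $0$, and $3\theta/(4\beta)$. Finally,

$$
\tfrac1{4\beta}\|W\delta_t^-\|^2+\tfrac{3\theta}{4\beta}Q_t\ge\tfrac{3\theta}{4\beta}\big(\|W\delta_t^-\|^2+\|W\delta_t^+\|^2\big)\ge\tfrac\theta\beta\|\eta_t\|^2.
$$

This proves (7).

*Lower bounds.* Substitute $p_j=-J_j^T\xi_j-\omega_j$ in (5), and expand the quadratic $\ell$ at $v_t$. This gives the identity

$$
\begin{aligned}
V_t={}&\ell(\bar u_t)+r(w^{(t)})+cH_t+\tfrac12\|a_t\|^2\\
&-\tfrac12\|\bar u_t-v_t\|_W^2+\sum_j\langle\lambda_t-\xi_j,J_jm_j\rangle\\
&+\sum_j\Big[\big(\tfrac12-\theta\big)\|\omega_j\|^2-\langle\omega_j,m_j\rangle-\big(\tfrac12+\theta\big)\|m_j\|^2\Big].
\end{aligned}\tag{S.9}
$$

By Lemma S.3, the two terms on the second line have absolute values at most

$$
c_0H_t\qquad\text{and}\qquad\sqrt{\beta\Lambda/2}\,H_t\le\big(\theta c_0+\tfrac1{8\theta}\big)H_t.
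$$

The third line has absolute value at most $\frac54H_t$. The total is at most $((1+\theta)c_0+1/\theta)H_t$, which by (6) is at most $(1-\theta)cH_t$. This proves (8).

If $\mathcal N(\nabla\ell(\mathcal B(w^{(t)})))\le1$, convexity of $\ell$ and Lemma S.3 give

$$
\ell(\bar u_t)-\ell(\mathcal B(w^{(t)}))\ge-\|a_t-m_t\|\|m_{t-1}\|\ge-\tfrac14\|a_t\|^2-\tfrac32H_t.
$$

Since $\theta c\ge4$, (9) follows from (8). ∎

## S.III. Proof of Theorem 3.3

Choose $\Lambda>\Lambda^*$ and $\mu>\mu^*$ that still satisfy (10), so that $2\mu c_0+15\sqrt\mu<1$. Put $\theta=\sqrt\mu$ and $c=(1+3\theta)c_0+4/\theta$. Then $\theta<1/4$ and $2c\mu\le2\mu c_0+11\theta<1-4\theta$. Hence (6) holds.

Let $\varrho_t=\|w^{(t)}-w^*\|+\sqrt{H_t}+\|a_t\|$. By (S.1)–(S.2), the state $S_t$, together with $J_t$ and $\xi_{t-1}$, is a continuous function of $w^{(t)}$ and the increments $a_t,m_j,\omega_j,\delta_j$. It equals $S^*$ when $\varrho_t=0$. Each step of the algorithm is also continuous.

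The point $w^*$ is a strict local minimizer, since nearby points of equal value would be critical. Choose $\varrho''>0$ such that $w^*$ is the only minimizer and the only critical point in the closed ball of radius $\varrho''$. By continuity, there is $\varrho'\in(0,\varrho'')$ such that $\varrho_{t-1}<\varrho'$ implies both $\varrho_t\le\varrho''$ and all hypotheses of Proposition 3.2 at step $t$.

By compactness and lower semicontinuity, there is $\varepsilon>0$ such that the right side of (9) is at least $F(w^*)+\varepsilon$ whenever $\varrho'\le\varrho_t\le\varrho''$.

As the initial state tends to $S^*$, we have $\varrho_3\to0$ and $V_3\to F(w^*)$. This uses the continuity of $r_b\circ\operatorname{prox}_{r_b}$, which follows from that of the Moreau envelope. Start close enough that $\varrho_3<\varrho'$ and $V_3<F(w^*)+\varepsilon$. By induction, (7) and (9) give $V_t\le V_3$ and $\varrho_t<\varrho'$ for all $t\ge3$.

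Thus $V_t\ge F(w^*)$ and $\sum_t\mathcal D_t<\infty$, so all increments tend to zero. By (S.1) and closedness of the graph of $\partial r$, every limit point of $w^{(t)}$ is critical. The only possible limit point is $w^*$. Hence $\varrho_t\to0$. ∎

## S.IV. Proof of Theorem 3.4

Put $\theta=1/8$ and $\Lambda=2\Lambda_0+1/8$. Then $c_0\le4\Lambda_0+1/(2\beta)$. Hence $c\ge16c_0$, $c\ge40$, and (6) holds. In the normalized variables, (11) gives $3\gamma\sqrt{\bar F}\le\mu\le1/160$.

### A. Boundedness

We show by induction that, for all $t\ge0$,

$$
V_t\le\bar F,\quad F(w^{(t)})\le\bar F,\quad\|J_{t+1}\|^2\le\Lambda,\quad\|\lambda_t\|,\|\xi_t\|\le3\sqrt{\bar F}. \tag{S.10}
$$

For $t=0$, this follows from (S.4), (11), and Assumption 2. The same bounds hold for $J_0$ and $\xi_{-1}$.

Suppose that (S.10) holds before step $t$. Then $\mathcal N(\xi_{t-2})\le\mu$, so (7) and (8) apply. They give $0\le V_t\le\bar F$ and

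$$
\ell(\bar u_t)\le\bar F,\qquad H_t\le8\bar F/c\le\bar F/4,\qquad\|a_t\|^2\le2\bar F.
$$

In particular, $\|m_j\|\le\sqrt{\bar F}/2$, and so $\|n_t\|\le\gamma\bar F$. By Lemma S.3,

$$
\mathcal N\big(\nabla\ell(\mathcal B(w^{(t)}))\big)\le\gamma\big(\sqrt{2\bar F}+\gamma\bar F\big)\le1.
$$

Now (9) gives $F(w^{(t)})\le\bar F$. By Assumption 2,

$$
\|J_{t+1}\|\le\sqrt{\Lambda_0}+\gamma\|m_t\|\le\sqrt{\Lambda_0}+\mu/6\le\sqrt\Lambda.
$$

Finally, Lemma S.3 and $c\ge16c_0$ give

$$
\|\lambda_t\|\le\|\nabla\ell(\bar u_t)\|+\|\bar u_t-v_t\|\le(\sqrt2+1)\sqrt{\bar F}.
$$

Therefore $\|\xi_t\|\le\|\lambda_t\|+\sqrt{H_t}\le3\sqrt{\bar F}$. This completes the induction. Summing (7) now yields

$$
\sum_{t\ge1}\mathcal D_t\le8\bar F. \tag{S.11}
$$

### B. Rate

Fix $t\ge2$, write $w=w^{(t)}$, and put $\Delta_t^2=\mathcal D_t+\mathcal D_{t-1}$. Since $2\|\delta_j\|_W^2\le\beta\|\delta_j\|^2+\|\eta_j\|^2/\beta$, we have $H_t+\|a_t\|^2\le C\Delta_t^2$.

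Let $\bar J_j$ be the partial derivative of $\mathcal B$ at $w$ in the block updated at step $j$. By (S.1),

$$
e_j:=\bar J_j^T\lambda_t+p_j=-\omega_j+J_j^T(\lambda_t-\xi_j)+(\bar J_j-J_j)^T\lambda_t.
$$

Since $\mathcal N(\lambda_t)\le\mu$, the last term has norm at most $\mu\|m_{t-1}\|$ for $j=t$, and at most $\mu\|a_t-m_t\|$ for $j=t-1$. Also, $\|n_t\|\le\|a_t-m_t\|$. Lemma S.3 therefore gives

$$
\sum_j\|e_j\|^2\le C(1+\beta\Lambda)\Delta_t^2,\qquad\|\mathcal B(w)-v_t\|^2\le Cc\,\Delta_t^2. \tag{S.12}
$$

Let $\zeta$ be any displacement. Use convexity of $\ell$ at $v_t$, the subgradients $p_j$, and $\mathcal N(\lambda_t)\le\mu$:

$$
\begin{aligned}
F(w+\zeta)-F(w)&\ge\langle\lambda_t,\mathcal B(w+\zeta)-\mathcal B(w)\rangle+\sum_j\langle p_j,\zeta_j\rangle-\tfrac12\|\mathcal B(w)-v_t\|^2\\
&\ge\sum_j\langle e_j,\zeta_j\rangle-\tfrac\mu2\|\zeta\|^2-\tfrac12\|\mathcal B(w)-v_t\|^2.
\end{aligned}
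$$

Add $\mu\|\zeta\|^2$ and minimize over $\zeta$. Since $c\le1/(4\mu)$,

$$
\Theta_{\mu\rho}(w)\le\frac1{2\mu}\sum_j\|e_j\|^2+\frac12\|\mathcal B(w)-v_t\|^2\le\frac{C(1+\beta\Lambda_0)}\mu\Delta_t^2.
$$

Together with (S.11), this proves (12).

### C. Convergence of the Whole Sequence

The iterates are bounded. By (S.9) and (S.12),

$$
|V_t-F(w^{(t)})|\le C'\Delta_t^2,\qquad\operatorname{dist}(0,\partial F(w^{(t)}))\le C'\Delta_t.
$$

Let $V^*=\lim V_t$. Since $\Delta_t\to0$, the limit points of $w^{(t)}$ form a compact set of critical points, on which $F=V^*$.

We use the Łojasiewicz inequality [23, Thm. 3.1]. If $F$ is semialgebraic and continuous on its closed domain, then near each critical point $\bar w$,

$$
|F(w)-F(\bar w)|^\vartheta\le C'\operatorname{dist}(0,\partial F(w))
$$

for some $\vartheta\in[1/2,1)$. By compactness, one pair $(\vartheta,C')$ serves near all limit points. Hence $(V_t-V^*)^\vartheta\le C'\Delta_t$ for large $t$.

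We finish as in [24]. If $V_t=V^*$ for some $t$, all later increments vanish. Otherwise, put $\phi_t=(V_t-V^*)^{1-\vartheta}$. Concavity and (7) give $\mathcal D_{t+1}\le C'\Delta_t(\phi_t-\phi_{t+1})$, and so

$$
\sqrt{\mathcal D_{t+1}}\le\tfrac14\big(\sqrt{\mathcal D_t}+\sqrt{\mathcal D_{t-1}}\big)+C'(\phi_t-\phi_{t+1}).
$$

Summing shows that $\sum_t\|\omega_t\|\le\sum_t\sqrt{\mathcal D_t}<\infty$. Thus $w^{(t)}$ converges. ∎

## S.V. Proof of Theorem 4.1

*The problem.* Each block is a pair $(s,e)\in\mathbb R^2$, and $r_1=r_2$ is the indicator of $\{e=0\}$. Choose $\epsilon>0$ with $\epsilon^2$ slightly larger than $\mu/2$, as specified below. Put $A=\sqrt{\Lambda-\epsilon^2}>0$, and let

$$
\mathcal B((s,e),(s',e'))=\big(\epsilon(s+s')+A(e+e'),\ ss'\big),\qquad P=I,\qquad y=(0,\mu).
$$

On its domain, $F=\frac12\epsilon^2(s+s')^2+\frac12(\mu-ss')^2$ is coercive. Moreover,

$$
s\,\partial_sF+s'\partial_{s'}F=\big(\epsilon^2-\tfrac\mu2\big)(s+s')^2+\tfrac\mu2(s-s')^2+2s^2s'^2.
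$$

This is positive away from the origin. The origin is therefore the only critical point and the global minimizer. There, $\Lambda^*=\epsilon^2+A^2=\Lambda$ and $\mu^*=\mu$.

*The iteration is a diffeomorphism.* For $t\ge3$, the iterates have the form $x_t=(s_t,e_t)$, $w_t=(s_t,0)$, $p_t=(0,\pi_t)$, and $\lambda_t=v_t-y$. By symmetry of the blocks, every later step is the same smooth map $\Phi$ of

$$
(s_t,s_{t-1},e_t,\pi_t,\pi_{t-1},v_t)\in\mathbb R^7.
$$

Let superscripts denote the two image coordinates. Relations (S.1)–(S.2), which characterize a step, become

$$
\begin{gathered}
s_t-s_{t-2}+\epsilon\xi_t^1+s_{t-1}\xi_t^2=0,\qquad\pi_t=-A\xi_t^1,\qquad e_t=\pi_t-\pi_{t-2},\\
\xi_t=v_t-y+\beta\delta_t,\qquad v_t+\delta_t/\beta=\big(\epsilon(s_t+s_{t-1})+A(e_t+e_{t-1}),\ s_ts_{t-1}\big).
\end{gathered}\tag{S.13}
$$

Given the state at time $t$, these equations determine successively $\pi_{t-2}$, $\xi_t^1$, $\delta_t^1$, $e_{t-1}$, $\delta_t^2$, $v_{t-1}$, and $s_{t-2}$. Each is a polynomial in that state. So $\Phi$ is a diffeomorphism of $\mathbb R^7$.

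*The fixed state is unstable.* At $S^*$ we have $\xi^2=-\mu$. Linearize (S.13) there, and seek a solution proportional to $q^{-t}$ with $0<q<1$ and with $v_t^2=0$. Put

$$
\psi(q)=\frac{1+(1-q)/\beta}{1+\beta(1-q)}.
$$

The amplitudes $s,e,\xi^1$ must satisfy

$$
(1-q^2-\mu q)s+\epsilon\xi^1=0,\qquad e=-A(1-q^2)\xi^1,\qquad\psi(q)\xi^1=(1+q)(\epsilon s+Ae).
$$

A nonzero solution exists if

$$
\chi(q):=1-q^2-\mu q+\frac{\epsilon^2(1+q)}{\psi(q)+A^2(1+q)^2(1-q)}=0.
$$

In the limiting case $\epsilon^2=\mu/2$, expansion at $q=1$ gives

$$
\chi(q)=2(1-q)\Big[1+\frac\mu4+\frac{\mu\beta}2+\mu^2-\mu\Big(2\Lambda+\frac1{2\beta}\Big)\Big]+O\big((1-q)^2\big).
$$

The bracket is negative by (14). Hence $\chi(q_1)<0$ for some $q_1\in(0,1)$. Fix $\epsilon^2>\mu/2$ so close to $\mu/2$ that this inequality persists. Since $\chi(0)>0$, there is a root $q\in(0,q_1)$. Thus the derivative of $\Phi$ at $S^*$ has the eigenvalue $1/q>1$.

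*Conclusion.* We use the center-stable manifold theorem [25, Thm. III.7]. It states that all points whose forward orbits remain in a sufficiently small neighborhood of a fixed point of a diffeomorphism lie on a $C^1$ disc. The dimension of this disc is the number of eigenvalues of modulus at most one, here at most six. Every state whose orbit converges to $S^*$ lies in the preimage of this disc under some power of $\Phi$. These preimages form a countable union of null sets. ∎

## S.VI. Proof of Proposition 4.2

For one pixel, all majorizers of [1] equal the exact block curvatures $d^2$ and $z^2$. A BPG-M update is then the exact block minimizer, whatever the extrapolated point. Momentum and restarting thus have no effect.

Let $\alpha\le1/12$. While $\frac12\le d\le\frac34$, the updates are

$$
z=\frac{d-\alpha}{d^2}\in[1,2],\qquad d^+=\frac1z\in[d,d+2\alpha].
$$

So $d\le\frac34$ and $1\le z\le2$ during the first $\lfloor1/(8\alpha)\rfloor$ iterations.

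For $0<h\le1/3$, compare $(z,d)$ with the feasible point $(z/(1+h),(1+h)d)$. The residual is unchanged, and the regularizer falls by at least $3\alpha h/4$. The proximal term is at most $\kappa h^2(z^2+9d^2)\le10\kappa h^2$. Take $h=3\alpha/(80\kappa)$, which is at most $1/3$. Then

$$
\Theta_{\kappa M}(z,d)\ge\frac{9\alpha^2}{640\kappa}\ge\frac{\alpha^2}{72\kappa}.
$$

For Algorithm 1, the natural start has $F(w^{(0)})=2\alpha$ and $\nu=(\alpha,0)$. The hypotheses of Corollary 3.5 hold for small $\alpha$. Its bound $3C\alpha/(\sqrt\kappa\,T)$ is below $\alpha^2/(72\kappa)$ once $T>216\,C\sqrt\kappa/\alpha$, which is $O(\alpha^{-3/4})$. ∎
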